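# Limits of Output Rules for the Distributed Subgradient Method Under Random Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-time-scale subgradient method of Doan, Maguluri and Romberg solves strongly convex network problems from randomly quantized messages, with mean-square error $O(k^{-1/3})$. We ask how far this can be improved when the update and the quantizer are kept, but the stepsizes and the rule that turns a run into an estimate are free. Our lower bounds are for one bit per coordinate and bounded deterministic stepsizes, with a nonincreasing gradient stepsize. Convex averaging cannot raise the exponent $1/3$, even with problem-dependent constants on semialgebraic problems in the plane. For strongly convex objectives with $s\ge2$ derivatives and a solution well inside the constraint set, no output rule has worst-case error below order $k^{-(s-1)/s}$, already for two nodes in dimension $O(\ln k)$. A signed average attains this rate there, up to logarithms. For strongly convex subanalytic objectives, smooth or not, and any $\omega(k)\to\infty$, one schedule and one signed average give error $O((\ln k)^{\omega(k)}/k)$ on every fixed problem. No output rule can replace $\omega(k)$ by a constant.

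## 1 Introduction

In this paper, a network of nodes minimizes a sum of convex functions, one function per node, by exchanging a fixed number of bits in each round. Problems of this kind arise when sensors or edge devices fit a common model to data that they keep locally.

The distributed subgradient method [2] assumes exact messages. Doan, Maguluri and Romberg [1] combined it with the random quantizer of [3] and with a second stepsize that damps the messages, a device also used for noisy links in [4]. For time averages of the iterates, they proved an objective error $O(k^{-1/4}\ln k)$ in the convex case and a mean-square error $O(k^{-1/3})$ in the strongly convex case. For smooth strongly convex objectives, this method and its close relatives attain or approach the exponent $1/2$ [5, 6, 7], which is also the rate reported in the recent tutorial [8]. General positive averaging weights are studied in [9]. Proposition 2 of that preprint asserts exponents up to $2/5$, which our Theorem 1 rules out.

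Faster rates are available if the encoder or the update is changed [10, 11, 12]. Our focus is on the method of [1] itself. Its rate could be slow because averaging wastes information, or because the information never enters the messages. To separate these causes, we let a node compute an arbitrary function of its own objective and of all messages in the network. We know of no earlier lower bound for such rules.

Our upper bounds use Richardson extrapolation. This is classical for penalty methods [13], and fractional power series are used for the same purpose in homotopy methods [14]. It has been applied to smoothing and regularization [15], to nonsmooth and two-time-scale stochastic approximation [16, 17], and to the first-order bias of unquantized decentralized gradient descent [18]. Our lower bounds for general rules use Le Cam's method [19]. The exponent $(s-1)/s$ also occurs in derivative-free optimization [20].

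**Main Contributions.** The lower bounds below are for one bit per coordinate and the admissible stepsizes of Section 3. All results concern strongly convex objectives, and Theorem 3 also holds under a weaker growth condition.

- On every network and for every $\epsilon>0$, there is one semialgebraic problem on which all convex time averages have error $\Omega(k^{-1/3-\epsilon})$ (Theorem 1).
- For objectives with $s\ge 2$ derivatives and a solution well inside the box, the best exponent over all output rules is $(s-1)/s$ (Theorem 2). The lower bound uses two nodes and dimension logarithmic in $k$. Thus the known exponent $1/2$ is final for $s=2$ and improvable for $s\ge3$.
- On every network, the rate $(\ln k)^{\omega(k)}/k$ is attainable on all subanalytic problems for each $\omega(k)\to\infty$, and for no constant $\omega$ (Theorems 3 and 4). The constants may depend on the problem.

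For the robust regression problem simulated in [1], the last result improves the guaranteed objective error from $k^{-1/4+o(1)}$ to $k^{-1/2+o(1)}$ for almost every data set.

### 1.1 Notation And Definition

**Notation:** The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. Higher derivatives carry the operator norm. We write $\mathbf 1$ for the all-ones vector, $\mathcal P_{\mathcal X}$ for projection onto $\mathcal X$, and $\mathcal X^n$ for the set of matrices with rows in $\mathcal X$. The positive constants $c,C$ may change between lines and never depend on $k$.

**Random Quantization:** Each side of a box $\mathcal X$ carries a uniform grid containing its endpoints. The quantizer $\mathcal Q$ rounds each coordinate without bias to one of the two adjacent grid points. It uses fresh randomness for each coordinate, node and time. With one bit on $[0,1]$, $\mathcal Q(x)$ is a Bernoulli variable with mean $x$.

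**Subanalytic Functions:** A continuous function on a box is subanalytic if its graph is. Examples are continuous semialgebraic maps and their compositions with functions analytic near their range. We use two facts [21].

- **(S1)** Sets defined from such graphs by polynomial inequalities, Boolean operations and finitely many real quantifiers are globally subanalytic.
- **(S2)** A bounded globally subanalytic function of $\eta\in(0,\eta_0)$ equals, for small $\eta$, a convergent power series in $\eta^{1/\nu}$ for some integer $\nu\ge1$.

## 2 Problem Formulation

There are $n\ge2$ nodes. Node $i$ holds a convex Lipschitz function $f_i$ on a compact box $\mathcal X\subset\mathbb R^d$, and a bounded selection $g_i$ of its subgradients. For differentiable $f_i$ we take $g_i=\nabla f_i$. The nodes seek a solution $x^*$ of

$$\min_{x\in\mathcal X} f(x)=\sum_{i=1}^n f_i(x).\tag{1}$$

The optimal value is $f^*$. The network is described by a weight matrix $A=[a_{ij}]$, and the following is assumed throughout.

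**Assumption 1.** $A$ is nonnegative, doubly stochastic and irreducible.

Put $F(X)=\sum_i f_i(x_i)$ and $\Lambda=I-A$. Then $\Lambda\mathbf 1=0$, $\mathbf 1^T\Lambda=0$, and

$$\langle X,\Lambda X\rangle=\tfrac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2.\tag{2}$$

This vanishes only when all rows of $X$ agree.

## 3 Output Rules Under Random Quantization

In the method of [1], node $j$ broadcasts $q_j(t)=\mathcal Q(x_j(t))$, and node $i$ sets

$$x_i(t+1)=\mathcal P_{\mathcal X}\Big[(1-\beta(t))x_i(t)+\beta(t)\sum_j a_{ij}q_j(t)-\alpha(t)g_i(x_i(t))\Big].\tag{3}$$

Fix $\gamma\in(0,1/2]$. Deterministic nonnegative stepsizes are **admissible** if

$$\alpha(t+1)\le\alpha(t)\le\tfrac12,\qquad \rho(t):=1-\alpha(t)-\beta(t)\ge\gamma .$$

They may depend on the horizon $k$, and $\beta$ need not be monotone.

The analysis in [1] assumes nonincreasing stepsizes with $\beta(0)<1$. Multiplying all $f_i$ by a constant has the same effect as multiplying $\alpha$ by it. Hence our lower bounds apply to each such schedule, with $\gamma=(1-\beta(0))/2$, after the examples are multiplied by a small constant.

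An **output rule** at node $i$ is a possibly randomized function $z_i(k)$ of $(f_i,g_i)$ and of all messages $q_j(t)$, $1\le j\le n$, $t\le k$. The initial points, the stepsizes and $A$ are known. Such a rule can reconstruct every iterate and subgradient of node $i$.

### 3.1 The Role of $\alpha/\beta$

When $\eta=\alpha/\beta$ is fixed and $A$ is symmetric, (3) is a stochastic subgradient method for

$$\Phi_\eta(X)=F(X)+\frac{1}{2\eta}\langle X,\Lambda X\rangle .$$

In $k$ iterations it locates the minimizer $X_\eta$ with squared error about $1/(k\eta^2)$. An output rule can therefore estimate $X_\eta$ for several values of $\eta$ and extrapolate to $\eta=0$.

The same ratio limits what can be learned. When $\eta$ is large, a node stays away from $x^*$ and does not see its objective there. When $\eta$ is small, its gradients barely affect its messages. For varying stepsizes, the role of $\eta$ is played by

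$$\lambda(0)=1,\qquad \lambda(t+1)=\rho(t)\lambda(t)+\alpha(t).$$

For admissible stepsizes, $\lambda(t)\ge\alpha(t-1)\ge\alpha(t)$ when $t\ge1$. Consequently

$$0<\lambda(t)\le1,\qquad \alpha(t)\le\lambda(t),\qquad\lambda(t+1)\le2\lambda(t).\tag{4}$$

## 4 Convergence Results

### 4.1 Preliminaries

The four lemmas of this section are proved in the appendix. The first two serve the lower bounds.

Consider two problems on $[0,1]^d$, with one bit per coordinate, that differ only in $f_1$. Let $P,P'$ be the laws of the messages up to time $k$. A given message sequence determines trajectories $v(t),v'(t)$ of node 1 in the two problems.

**Lemma 1.** *Given the earlier messages, the Kullback–Leibler divergence between the two laws of the messages at time $t$ is at most*

$$\sum_{\ell=1}^d\frac{(v^\ell(t)-v'^\ell(t))^2}{v'^\ell(t)(1-v'^\ell(t))}.\tag{5}$$

*If the solutions are at distance $\delta$ and $\sum\min(P,P')\ge1/4$, then every output rule at node 2 has mean-square error at least $\delta^2/16$ on one of the problems.*

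We also use Pinsker's inequality: divergence at most $1/2$ implies $\sum\min(P,P')\ge1/2$.

In our planar examples, $\mathcal X=[0,1]^2$ has points $v=(x,u)$, node 1 starts in $[1/4,3/4]^2$, and

$$f_1(v)=\tfrac12\|v-(\tfrac12,\tfrac12)\|^2+\Psi(v),\qquad \Psi\in C^1,\quad\|\nabla\Psi\|_\infty\le\tfrac14.\tag{6}$$

**Lemma 2.** *Let the stepsizes be admissible and let (6) hold.*

*(a) For every message sequence, $x_1(t)\in[\lambda(t)/4,\,1-\lambda(t)/4]^2$.*

*(b) Let a second problem satisfy (6) with a function $\Psi'$ whose gradient is $\frac18$-Lipschitz. If $u\,\|\nabla(\Psi-\Psi')(x,u)\|^2\le\kappa^2$ on $\mathcal X$, then $\mathrm{KL}(P\|P')\le512(k+1)\kappa^2$.*

Because of the factor $u$, the messages say little about $f_1$ near the edge $u=0$. We will place the solution on that edge.

For the upper bounds we use the growth inequality

$$F(X)-F(X_\eta)+\frac1\eta\langle X-X_\eta,\Lambda X\rangle\ge\mu_\eta\|X-X_\eta\|^2\quad\text{for all }X\in\mathcal X^n.\tag{7}$$

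**Assumption 2.** For every sufficiently small $\eta>0$, (7) holds for some $X_\eta\in\mathcal X^n$ and $\mu_\eta\in(0,1]$.

**Lemma 3.** *Let (7) hold with $X_\eta\in\mathcal X^n$ and $\eta,\mu_\eta\in(0,1]$. Let $D$ be the diameter of $\mathcal X$ and let $\|g_i\|\le L$. After $N$ iterations with constant stepsizes $0<\beta\le1/2$ and $\alpha=\eta\beta$, from any starting point,*

$$\mathbb E\|X-X_\eta\|^2\le 2n(L+D)^2\Big(e^{-2\mu_\eta\eta\beta N}+\frac{\beta}{\mu_\eta\eta}\Big).$$

**Lemma 4.** *(a) Assumption 2 holds if every $f_i$ is strongly convex.*

*(b) Let Assumption 2 hold and let every $f_i$ be subanalytic. Then there are positive integers $\nu_0,\kappa_0$ and a solution $x^*$ such that, for small $\eta$, we may take $\mu_\eta=\eta^{\kappa_0}$, and $X_\eta$ is a convergent power series in $\eta^{1/\nu_0}$ with constant term $\mathbf 1x^{*T}$.*

### 4.2 Results for Convex Averages

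Our first result shows that the exponent in [1, Theorem 3] cannot be raised by tuning stepsizes and nonnegative weights, even when the problem is fixed in advance.

**Theorem 1.** *Fix $A$ and a rational $p\in(1/2,1)$. There are strongly convex semialgebraic functions $f_i$ on $[0,1]^2$, an initial point and $c>0$ with the following property. With one bit per coordinate, for all $k\ge1$, all admissible stepsizes and all deterministic weights $w(t)\ge0$ with sum one,*

$$\frac1n\sum_{i=1}^n\mathbb E\Big\|\sum_{t=0}^kw(t)x_i(t)-x^*\Big\|^2\ge c\,k^{-p/(p+1)}.$$

*Proof Sketch.* In our example, disagreement and quantization noise both push the iterates to the same side of the solution. Small disagreement requires a large $\sum\beta(t)$, while small noise requires a small $\sum\beta^2(t)$. The Cauchy–Schwarz inequality prevents both. ∎

### 4.3 Results for Smooth Functions

For an integer $s\ge2$, let $\mathcal C_{s,d}$ be the class of problems on $[0,1]^d$ such that

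- $f_i\in C^s(\mathbb R^d)$, $\frac12I\preceq\nabla^2f_i\preceq2I$, and $\|\nabla^jf_i\|\le1$ for $3\le j\le s$;
- $x^*\in[1/4,3/4]^d$ and $\|\nabla f_i(x^*)\|_\infty\le1$.

**Theorem 2.** *Let $k\ge2$.*

*(a) Let $n=2$, $a_{ij}=1/2$ and $d\ge\log_2(8k)$, with one bit per coordinate. There are initial points such that, for all admissible stepsizes and every output rule,*

$$\sup_{\mathcal C_{s,d}}\mathbb E\|z_2(k)-x^*\|^2\ge c(s,\gamma)\,k^{-(s-1)/s}.$$

*(b) For every $A$, $d$ and grid, there are admissible nonincreasing stepsizes, depending on $k$, and a signed average $z_i(k)$ of at most $s-1$ iterates of node $i$ such that, from any initial points and for all $i$,*

$$\sup_{\mathcal C_{s,d}}\mathbb E\|z_i(k)-x^*\|^2\le C(s,A)\,d^2\Big(\frac{\ln k}{k}\Big)^{(s-1)/s}.$$

*Proof Sketch.* A perturbation of $f_1$ within distance $r$ of the solution moves the solution by order $r^{s-1}$. Node 1 meets it only when $\lambda(t)=O(r)$, so each round carries $O(r^{2s})$ information about it. Extrapolation of order $s-1$ achieves the same balance. ∎

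### 4.4 Results for Subanalytic Functions

We now allow nonsmooth objectives, as in [1], and consider the rate on each fixed problem.

**Theorem 3.** *Let $\omega(k)\to\infty$. There are admissible nonincreasing stepsize sequences and signed averaging weights, depending only on $\omega$, with the following property. For every $A$, grid and initial point, and every subanalytic problem satisfying Assumption 2, the projected averages satisfy*

$$\mathbb E\|z_i(k)-x^*\|^2=O\Big(\frac{(\ln k)^{\omega(k)}}{k}\Big)\quad\text{for all } i,$$

*where $x^*$ is a solution of (1). The implied constant depends on the problem and on $A$.*

*Proof Sketch.* By Lemma 4, $X_\eta$ is analytic in $\eta^{1/\nu}$ once $\nu$ is a large factorial. We let $\nu$ grow slowly and extrapolate in that variable. ∎

Theorem 3 applies to the examples of Theorem 1. On them, negative weights raise the exponent from at most $p/(p+1)$, which can be arbitrarily close to $1/3$, to $1$. The last result shows that the unbounded power of the logarithm is necessary.

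**Theorem 4.** *Fix $A$ and $\omega>0$. Use one bit per coordinate on $[0,1]^2$, and start all nodes at the center. For each $k$, choose any admissible stepsizes and any output rule at node 2. Then there is one problem, with strongly convex, subanalytic, $C^3$ functions $f_i$, such that*

$$\limsup_{k\to\infty}\frac{k}{(\ln k)^{\omega}}\,\mathbb E\|z_2(k)-x^*\|^2=\infty .$$

*Proof Sketch.* A polynomial of degree about $\ln k$ in $\|v-x^*\|^{2/\nu}$ can concentrate within distance $(\ln k)^{-\nu/2}$ of the solution. Lemma 2 hides such a perturbation. Baire's theorem then gives a single problem. ∎

## 5 Regression Examples

The simulations in [1] use symmetric weights and the losses $(h_i^Tx-b_i)^2$ or $|h_i^Tx-b_i|$. For $d>1$ neither local loss is strongly convex, so the guarantee there is $O(k^{-1/4}\ln k)$ in objective value.

**Proposition 1.** *Let $A$ be symmetric, let $n\ge d$, and let $(h_1,\dots,h_n)$ have a density. For either loss, Assumption 2 holds almost surely. Hence Theorem 3 gives $\mathbb E f(z_i(k))-f^*\le k^{-1/2+o(1)}$ for almost every data set.*

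*Proof.* A convex piecewise linear-quadratic function on a polytope grows at least quadratically in the distance to its minimizers [22]. By convexity, the left side of (7) is at least $\Phi_\eta(X)-\Phi_\eta(X_\eta)$. It therefore suffices to show that $\Phi_\eta$ has a unique minimizer.

Every convex summand of $\Phi_\eta$ is affine on a segment of minimizers. By (2), the direction of such a segment is $\mathbf 1v^T$. For squared losses we also get $h_i^Tv=0$ for all $i$. The $h_i$ span $\mathbb R^d$ almost surely, so $v=0$.

For absolute losses, take the midpoint of the segment. Let $S$ be the set of nodes with zero residual there. Let $V$ be the subspace of vectors that are orthogonal to $h_i$ for $i\in S$ and vanish in every coordinate in which some node touches the boundary. Then $v\in V$, and optimality forces a signed sum $\sum_{i\notin S}\pm h_i$ to be orthogonal to $V$.

If $V\ne\{0\}$, then almost surely some node lies outside $S$. Conditionally on $(h_i)_{i\in S}$, this orthogonality has probability zero. There are finitely many choices of sets and signs, so one null set serves all $\eta$.

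The objective bound follows from Lipschitz continuity, taking $\omega(k)=\ln\ln k$. ∎

## 6 Proofs of Main Results

### 6.1 Proof of Theorem 1

**The example.** Put $y=x-1/2$, $K_p=2/(2p-1)$, $\varepsilon=1/(8K_p+4)$, and

$$\Psi(x,u)=\varepsilon\Big(K_pu^{2p}-\int_0^y\max\{|\xi|,u^p\}\,d\xi\Big).$$

The integral is $yu^p$ for $|y|\le u^p$ and $\operatorname{sign}(y)(y^2+u^{2p})/2$ otherwise. Thus $\Psi$ is semialgebraic and $C^1$, with $\|\nabla\Psi\|_\infty\le1/4$ and $\nabla\Psi(1/2,0)=0$.

On $|y|<u^p$, the Hessian of $\Psi/\varepsilon+y^2/2$ is

$$\begin{pmatrix}1&-pu^{p-1}\\-pu^{p-1}&\big(4p+p(1-p)yu^{-p}\big)u^{2p-2}\end{pmatrix}\succeq0.$$

On $|y|>u^p>0$ it is diagonal and nonnegative. Since the function is $C^1$, it is convex.

Define $f_1$ by (6), and let $f_i(v)=\frac12\|v-(\frac12,-1)\|^2+\Psi(v)$ for $i\ge2$. All $f_i$ are $(1-\varepsilon)$-strongly convex. Since $\nabla f(1/2,0)=(0,n-3/2)$, the solution is $(1/2,0)$. Start every node at $(3/4,1/2)$.

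**The bias.** Let $y(t)\in\mathbb R^n$ collect the centered first coordinates of the iterates, and let $e(t)$ collect their quantization errors. Put $\phi_i(t)=\max\{|y_i(t)|,u_i(t)^p\}$. In the first coordinate, (3) is a convex combination of points of $[0,1]$, so the projection is inactive. Therefore

$$y(t+1)=(\rho(t)I+\beta(t)A)y(t)+\varepsilon\alpha(t)\phi(t)+\beta(t)Ae(t).\tag{8}$$

With bars denoting averages over the nodes,

$$\bar y(t+1)=(1-\alpha(t))\bar y(t)+\varepsilon\alpha(t)\bar\phi(t)+\beta(t)\bar e(t).\tag{9}$$

Fix $T\le k$ and put $\zeta=\mathbb E\bar y(T)$, which is positive by (9). By Jensen's inequality, it suffices to prove $\zeta^2\ge ck^{-p/(p+1)}$ for every such $T$. We may assume that $\zeta$ is below a small constant.

Since $1-\alpha\ge e^{-2\alpha}$, (9) gives $\zeta\ge\frac14\exp(-2\sum_{t<T}\alpha(t))$. Hence $\sum_{t<T}\alpha(t)\ge3$. Working backward from $T$, form consecutive blocks $I_1<I_2<I_3$ ending at $T-1$, each with $\sum\alpha(t)\in[1/2,1]$. For $h(t)=\mathbb E\bar\phi(t)$, (9) yields

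$$\sum_{t\in I_1\cup I_2\cup I_3}\alpha(t)h(t)\le e^6\zeta/\varepsilon.\tag{10}$$

Choose $t_1\in I_1$ and $t_2\in I_3$ with $h(t_1),h(t_2)\le C\zeta$. Let $J=\{t_1,\dots,t_2-1\}$, which contains $I_2$.

**A lower bound on $\sum\beta$.** Lemma 2(a) and (10) give $\sum_{I_2}\alpha\lambda^p\le C_1\zeta$. Put $r=(4C_1\zeta)^{1/p}$, which we may assume is at most $1/32$. The times in $I_2$ with $\lambda(t)>r$ contribute at most $1/4$ to $\sum\alpha$. The other times contribute at least $1/4$.

Let $\tilde\lambda=\min\{\lambda,2r\}$. From $\lambda(t+1)=(1-\beta(t))\lambda(t)+\alpha(t)(1-\lambda(t))$ and (4),

$$\tilde\lambda(t+1)-\tilde\lambda(t)\ge\tfrac12\alpha(t)\,1_{\{\lambda(t)\le r\}}-2r\beta(t).$$

Summing over $I_2$ gives $2r\ge1/8-2r\sum_{I_2}\beta$. Thus

$$\sum_{t\in J}\beta(t)\ge\frac1{32r}\ge c\,\zeta^{-1/p}.\tag{11}$$

**An upper bound on $\sum\beta^2$.** Let $M=\sum_J\beta(t)\bar e(t)$. Since $\mathbb E|\bar y(t)|\le h(t)$, summing (9) and using (10) gives $\mathbb E|M|\le C\zeta$.

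View $M$ as the final value of a martingale with increments $\beta(t)e_i(t)/n$, revealed one node at a time. Let $S^2$ be the sum of the squared increments. Burkholder's inequality [23] states that

$$\tau\,\mathbb P(S>\tau)\le3\,\mathbb E|M|\quad\text{for all }\tau>0.\tag{12}$$

Suppose that $\sum_J\beta^2>K^2\zeta^2$, where $K$ is a constant to be chosen. Let $t_3$ be the first time with $\sum_{t=t_1}^{t_3}\beta^2(t)>K^2\zeta^2$. The matrices in (8) are nonexpansive in the $\ell_1$ and Euclidean norms. Unrolling (8) from $t_1$, and using orthogonality of the noise terms, gives

$$\mathbb E|y_1(t)|\le(C+\sqrt nK)\zeta\le\tfrac1{16},\qquad t_1\le t\le t_3,$$

provided that $\zeta$ is below a constant depending on $K$. So $\mathbb P(|y_1(t)|>1/4)\le1/4$ at each of these times.

By Markov's inequality, with probability at least $1/2$, the times with $|y_1(t)|\le1/4$ carry at least half of $\sum_{t=t_1}^{t_3}\beta^2(t)$. At those times $|e_1(t)|\ge1/4$. Therefore $\mathbb P(S>K\zeta/(6n))\ge1/2$. This contradicts (12) for a large constant $K$.

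Hence $\sum_J\beta^2\le K^2\zeta^2$. By (11) and the Cauchy–Schwarz inequality, $c\,\zeta^{-2/p}\le kK^2\zeta^2$, as required. ∎

### 6.2 Proof of Theorem 2

**Part (a).** Let $b_1=\frac34\mathbf 1$, $b_2=\frac14\mathbf 1$ and $\theta=\frac12\mathbf 1$. In the first problem, take $f_i(v)=\frac12\|v-b_i\|^2$ and $x_i(0)=b_i$. The solution is $\theta$ and the projection is inactive. Both nodes use the same average of messages, so $x_1(t)-x_2(t)=\frac12\lambda(t)\mathbf 1$.

The coordinates evolve independently. In each coordinate, the map $(x_1,x_2)\mapsto(1-x_2,1-x_1)$ preserves the law of the process. Hence each coordinate of $x_1(t)-\theta$ is at least $\lambda(t)/4$ with probability at least $1/2$. Writing $v=x_1$, let $\Omega$ be the event that

$$\|v(t)-\theta\|\ge\lambda(t)/4\tag{13}$$

for all $t\le k$. Then $P(\Omega^c)\le(k+1)2^{-d}\le1/4$.

Let $\xi$ be a smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Put $\chi(y)=-c_0y^1\xi(\|y\|^2)$, where $y^1$ is the first coordinate. Choose $c_0>0$, depending only on $s$, so that $\|\nabla^j\chi\|\le1/8$ for $1\le j\le s$.

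For $0<r\le1/8$, the second problem adds $\psi(v)=r^s\chi((v-\theta)/r)$ to $f_1$. This moves the first coordinate of the solution by $c_0r^{s-1}/2$ and leaves the others unchanged. Both problems belong to $\mathcal C_{s,d}$.

Fix a message sequence. In the second problem,

$$v'(t+1)=\rho(t)v'(t)+\beta(t)\frac{q_1(t)+q_2(t)}2+\alpha(t)\big(b_1-\nabla\psi(v'(t))\big),\tag{14}$$

which is a convex combination of points of $\mathcal X$. The distance $D(t)=\|v(t)-v'(t)\|$ satisfies

$$D(t+1)\le\rho(t)D(t)+\alpha(t)r^{s-1}1_{\{\|v'(t)-\theta\|<r\}}.$$

In particular, $D(t)\le r^{s-1}\lambda(t)\le r$.

Suppose that (13) holds up to time $t$ and that $D(t)>0$. Let $\tau<t$ be the last time with $\|v'(\tau)-\theta\|<r$, and put $\pi=\prod_{\tau<j<t}\rho(j)$. Then $\|v(\tau)-\theta\|<2r$, so (13) and (4) give $\lambda(\tau+1)\le16r$. Hence

$$D(t)\le16r^s\pi .$$

Every coordinate of $v'(\tau)$ lies in $[1/4,3/4]$. By (14), every coordinate of $v'(t)$ is then at least $\gamma\pi/4$ away from $0$ and from $1$. The expression (5) is therefore at most $2048r^{2s}/\gamma$.

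Define a law $P''$ that draws the messages at time $t$ as $P'$ does if (13) has held up to time $t$, and as $P$ does otherwise. Then $P''=P'$ on $\Omega$. By the chain rule,

$$\mathrm{KL}(P\|P'')\le2048(k+1)r^{2s}/\gamma .$$

Take $r=c(s,\gamma)k^{-1/(2s)}$, so that this is at most $1/2$. Then

$$\sum\min(P,P')\ge\sum\min(P,P'')-P(\Omega^c)\ge\tfrac14 .$$

Lemma 1 gives an error of at least $c_0^2r^{2s-2}/64$, which proves (a).

**Part (b).** Here constants depend only on $s$ and $A$. We first bound the derivatives of $X_\eta$.

By strong monotonicity, $\nabla F(X)+\Lambda X/\eta=0$ has a unique solution $X_\eta\in\mathbb R^{n\times d}$, and $\|X_\eta-\mathbf 1x^{*T}\|\le2\sqrt{nd}$. Write $X_\eta=\mathbf 1x^T+\eta Y$ with $\mathbf 1^TY=0$. The equation becomes

$$\nabla F(\mathbf 1x^T+\eta Y)+\Lambda Y=0.\tag{15}$$

Since $\Lambda$ is invertible on $\mathbf 1^\perp$, we have $\|Y\|\le C\sqrt d$. For the same reason, (15) has a solution at $\eta=0$ with $x=x^*$.

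Let $H$ be the block-diagonal Hessian of $F$. The derivative of (15) in $(x,Y)$ is

$$(\xi,Z)\mapsto H(\mathbf 1\xi^T)+\Lambda Z+\eta HZ .$$

Without the last term, this map has an inverse of norm at most $C$. Indeed, summing the rows determines $\xi$, and inverting $\Lambda$ then determines $Z$. The full map therefore has an inverse of norm at most $C$ for $\eta\le\eta_0(A)\le 1$.

By the implicit function theorem and uniqueness, $(x,Y)$ is $C^{s-1}$ on $[0,\eta_0]$. Differentiate (15) $j$ times in $\eta$. The map above, applied to $(x^{(j)},Y^{(j)})$, equals $-jHY^{(j-1)}$ minus a sum of terms

$$\nabla^{l+1}F\,[X_\eta^{(j_1)},\dots,X_\eta^{(j_l)}],\qquad l\ge2,\quad j_1,\dots,j_l\ge1,\quad j_1+\dots+j_l=j.$$

By induction, $x^{(j)}$, $Y^{(j)}$ and $X_\eta^{(j)}$ have norm at most $Cd^{j/2}$ for $1\le j\le s-1$.

Now put

$$m=s-1,\quad N=\lfloor k/m\rfloor,\quad\eta=d^{-1/2}\Big(\frac{\ln k}k\Big)^{1/(2s)},\quad\beta=\frac{4\ln k}{\eta N}.$$

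If $k$ is below a constant or $\beta>1/4$, the claimed bound exceeds $d$ for a large $C$, and the initial point satisfies it.

Otherwise, run $m$ stages of length $N$ with this $\beta$ and with $\alpha=j\eta\beta$, for $j=m,\dots,1$. Output the combination of the stage endpoints with weights $(-1)^{j-1}\binom mj$.

The bound on the first derivative shows that $X_{j\eta}\in\mathcal X^n$. Strong convexity and (2) then give (7) with constant $1/4$. By Lemma 3, the endpoint of stage $j$ has mean-square distance at most $Cd\ln k/(k\eta^2)$ from $X_{j\eta}$.

The weights reproduce the value at zero of every polynomial of degree below $m$. By Taylor's theorem, applying them to the $X_{j\eta}$ leaves an error of at most $C(\sqrt d\,\eta)^m$. Combining the two errors proves (b). ∎

### 6.3 Proof of Theorem 3

**The schedule.** Replacing $\omega(k)$ by $\inf_{j\ge k}\omega(j)$, we may assume that $\omega$ is nondecreasing. Choose a nondecreasing sequence of factorials $\nu_r\to\infty$ with $\nu_r\le r^{1/4}$ and $40\nu_{r+1}^2\le\omega(r)$ for all large $r$. Put $N_1=4$, and for $r\ge2$ put

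$$m_r=r^2,\qquad R_r=m_r^{3\nu_r^2+1},\qquad N_r=R_rN_{r-1}.$$

We run epochs $r=2,3,\dots$ in turn. Epoch $r$ has $m=m_r$ stages of length $N_r$, indexed by $j=m,\dots,1$. Stage $j$ uses

$$\beta=1/N_{r-1},\qquad\alpha=\eta_j\beta,\qquad\eta_j=\sigma_j^{\nu_r},\qquad\sigma_j=j^2/m^3.$$

We have $\alpha\le\beta\le1/4$. Both sequences are nonincreasing, also between epochs, because $1/R_r\le\eta_j\le1$.

The output is the projection onto $\mathcal X$ of a combination of the stage endpoints of the last completed epoch. The weights are

$$w_j=\prod_{l\ne j}\frac{l^2}{l^2-j^2}=2(-1)^{j-1}\binom{2m}{m+j}\Big/\binom{2m}{m}.$$

These are the Lagrange weights for evaluation at zero from the points $\sigma_j$, and $|w_j|\le2$.

**The error.** Take $r$ so large that $\nu_0$ divides $\nu_r$, that $\nu_r\ge\kappa_0+1$, and that Lemma 4(b) applies to every $\eta_j$.

As a power series in $\sigma=\eta^{1/\nu_r}$, $X_\eta$ has $l$-th coefficient of norm at most $CB^l$, where $C$ and $B\ge1$ do not depend on $r$. The weights cancel the powers $1,\dots,m-1$, and $\sigma_j\le1/m$. For large $r$, therefore,

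$$\Big\|\sum_jw_jX_{\eta_j}-\mathbf 1x^{*T}\Big\|\le Cm(B/m)^m\le e^{-m}.$$

Next, $\mu_{\eta_j}\eta_j\ge m^{-3\nu_r^2}=m/R_r$ and $\beta N_r=R_r$. By Lemma 3, the endpoint of stage $j$ has mean-square distance at most $C(e^{-2m}+R_r^2/N_r)$ from $X_{\eta_j}$.

Since $\ln N_r=O(r^{3/2}\ln r)$, we have $e^{-2m}\le1/N_r$ for large $r$. By Minkowski's inequality, the output of epoch $r$ has mean-square error at most

$$Cm^2R_r^2/N_r\le CR_r^3/N_r .$$

While this output is in use, $N_r\le k\le2m_{r+1}N_{r+1}\le R_{r+1}^2N_r$. The error is thus at most $CR_{r+1}^5/k$. Finally, $N_r\ge4\cdot256^{r-1}$ gives $\ln k\ge r+1$, so

$$R_{r+1}^5\le(\ln k)^{40\nu_{r+1}^2}\le(\ln k)^{\omega(k)}.\qquad∎$$

### 6.4 Proof of Theorem 4

**A space of problems.** Fix an integer $\nu>2\omega$. Let $\mathcal B$ be the Banach algebra of real power series $g=\sum g_{abc}y^au^b\sigma^c$ with finite norm $\|g\|=\sum|g_{abc}|2^{a+b+c}$. For $|y|,|u|\le1$, put

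$$\sigma=\Big(\frac{y^2+u^2}2\Big)^{1/\nu},\qquad G(y,u)=\sigma^{2\nu}g(y,u,\sigma).$$

The derivatives of order $j\le3$ of $y^au^b\sigma^{2\nu+c}$ are bounded by $C(1+a+b+c)^3\|(y,u)\|^{4-j}$. Hence $G$ is $C^3$, with $\|G\|_{C^3}\le C\|g\|$ and $\nabla G(0)=0$. It is subanalytic because $g$ is analytic on $(-2,2)^3$.

Define $f_1$ by (6) with

$$\Psi_{\theta,g}(x,u)=-n(\theta-\tfrac12)x+G(x-\theta,u),$$

and let $f_i(v)=\frac12\|v-(\frac12,-1)\|^2$ for $i\ge2$.

Let $\mathcal U$ be an open ball around $(1/2,0)$ in $\mathbb R\times\mathcal B$, so small that $\|\nabla\Psi_{\theta,g}\|\le1/4$ and $\|\nabla^2\Psi_{\theta,g}\|\le1/8$ throughout $\mathcal U$. All $f_i$ are then strongly convex. Since $\nabla f(\theta,0)=(0,n-3/2)$, the solution is $(\theta,0)$.

Projection does not increase the error, so we may assume that the outputs lie in $\mathcal X$. Let $\mathcal R_k(\theta,g)$ be the mean-square error at horizon $k$. It is continuous on $\mathcal U$, because there are finitely many message sequences and their probabilities are continuous. The sets

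$$E_J=\{(\theta,g)\in\mathcal U:\ \mathcal R_k(\theta,g)\le J(\ln k)^\omega/k\ \text{ for all }k\ge2\},\qquad J=1,2,\dots,$$

are therefore closed in $\mathcal U$. If the theorem fails, they cover $\mathcal U$. By Baire's theorem, some $E_J$ has an interior point $(\theta,g)$. Since polynomials are dense in $\mathcal B$, we may take $g$ to be a polynomial.

**A nearby problem with a different solution.** Let $H=ny+\partial_yG$. Using $\partial_y\sigma=y\sigma^{1-\nu}/\nu$, we get $H=h(y,u,\sigma)$ for the polynomial

$$h=ny+\sigma^{2\nu}g_y+y\big(2\sigma^\nu g+\sigma^{\nu+1}g_\sigma/\nu\big).$$

For large $k$ and a small constant $c_1>0$, set

$$m=\Big\lfloor\frac{\ln k}{8\nu\ln3}\Big\rfloor,\qquad\delta=\Big(\frac{c_1m^{\nu/2}}k\Big)^{1/2},\qquad g'=g+\delta h\Big(\frac{1-(1-\sigma)^m}\sigma\Big)^{2\nu}.$$

The last fraction is a polynomial of norm at most $3^m$. Thus $\|g'-g\|\le\delta\|h\|k^{1/4}\to0$, and $(\theta+\delta,g')\in E_J$ for large $k$. The solutions of the two problems are at distance $\delta$.

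**The two problems are hard to distinguish.** Use the coordinate $y=x-\theta-\delta$, and put $\varphi(\sigma)=1-(1-(1-\sigma)^m)^{2\nu}$. The function associated with $g'$ is $G+\delta H(1-\varphi)$. Taylor's theorem applied to $G(y+\delta,u)$ gives

$$\Psi_{\theta,g}-\Psi_{\theta+\delta,g'}=\text{const}+\delta H\varphi(\sigma)+W,\qquad\|\nabla W\|\le C\delta^2.$$

We have $|H|\le C\|(y,u)\|$ and $\|\nabla H\|\le C$. Away from the origin, $\|\nabla\sigma\|=2\sigma/(\nu\|(y,u)\|)$. Also,

$$0\le\varphi\le2\nu(1-\sigma)^m,\qquad|d\varphi/d\sigma|\le2\nu m(1-\sigma)^{m-1}.$$

It follows that $\|\nabla(H\varphi)\|\le C(1+m\sigma)e^{-m\sigma}$. Since $u\le\sqrt2\,\sigma^{\nu/2}$,

$$u\|\nabla(H\varphi)\|^2\le C\sigma^{\nu/2}(1+m\sigma)^2e^{-2m\sigma}\le Cm^{-\nu/2}.$$

Lemma 2(b) now gives $\mathrm{KL}(P\|P')\le Ck(\delta^2m^{-\nu/2}+\delta^4)$. This is at most $1/2$ for small $c_1$ and large $k$. By Lemma 1 and the definition of $E_J$,

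$$\frac{c_1m^{\nu/2}}{16k}\le\frac{J(\ln k)^\omega}k$$

for all large $k$. This contradicts $\nu>2\omega$. ∎

## 7 Concluding Remarks

For the method of [1], the output rule and the messages impose different limits. Convex averaging stops at the exponent $1/3$. The messages support the exponent $(s-1)/s$ on the smooth classes of Theorem 2. On fixed strongly convex subanalytic problems they support a rate that misses $1/k$ by an unbounded power of the logarithm.

Our lower bounds use the monotonicity of $\alpha$ through (4), and they do not cover stepsizes chosen from the observed messages. Theorem 3 is asymptotic, and Theorem 2(a) shows that no comparable rate holds uniformly over smooth problems. We leave open whether Theorem 2(a) holds in a fixed dimension, and what is attainable on convex subanalytic problems without Assumption 2.

## Appendix A. Proofs of Results in Section 4.1

### A.1 Proof of Lemma 1

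Given the earlier messages, every node other than node 1 has the same iterate in both problems. Only the bits of node 1 therefore contribute. The divergence between Bernoulli laws with means $a,b$ is at most $(a-b)^2/(b(1-b))$, and is zero if $a=b$. This gives (5), with $0/0$ read as $0$.

Given the messages, the output of node 2 has the same law in both problems. For any point, the squared distances to the two solutions add up to at least $\delta^2/2$. The two mean-square errors thus add up to at least $\frac{\delta^2}2\sum\min(P,P')\ge\delta^2/8$. ∎

### A.2 Proof of Lemma 2

We omit the argument $t$ on right-hand sides. Before projection, the next iterate of node 1 is

$$\rho v+\beta\sum_ja_{1j}q_j+\alpha\big((\tfrac12,\tfrac12)-\nabla\Psi(v)\big).$$

This is a convex combination of $v$, a point of $[0,1]^2$ and a point of $[1/4,3/4]^2$. The projection is inactive, and (a) follows by induction.

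For (b), let $D(t)=\|v(t)-v'(t)\|$. By (a), $\|\nabla(\Psi-\Psi')(v)\|\le2\kappa/\sqrt\lambda$. Hence

$$D(t+1)\le\rho D+\alpha\Big(\frac D8+\frac{2\kappa}{\sqrt\lambda}\Big).$$

We claim that $D(t)\le8\kappa\sqrt{\lambda(t)}$. This holds at $t=0$. If it holds at $t$, then (4) gives

$$D(t+1)^2\le64\kappa^2\Big(\rho\sqrt\lambda+\frac{3\alpha}{8\sqrt\lambda}\Big)^2\le64\kappa^2\Big(\rho\lambda+\frac34\alpha+\frac9{64}\alpha\Big)\le64\kappa^2\lambda(t+1).$$

By (a), the denominators in (5) are at least $\lambda(t)/8$. Each time step contributes at most $512\kappa^2$, and the chain rule gives (b). ∎

### A.3 Proof of Lemma 3

Let $G$ have rows $g_i(x_i)^T$, and let $E$ be the matrix of quantization errors. Before projection, the next iterate is $X-\beta(\eta G+\Lambda X)+\beta AE$. Convexity and (7) give

$$\langle X-X_\eta,\eta G+\Lambda X\rangle\ge\eta\mu_\eta\|X-X_\eta\|^2.$$

The rows of $\Lambda X$ and $AE$ have norm at most $D$, and $\mathbb E[E\mid X]=0$. Since projection is nonexpansive, the next iterate $X^+$ satisfies

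$$\mathbb E\big[\|X^+-X_\eta\|^2\mid X\big]\le(1-2\mu_\eta\eta\beta)\|X-X_\eta\|^2+2n(L+D)^2\beta^2.$$

The initial squared distance is at most $nD^2$. Iterating proves the lemma. ∎

### A.4 Proof of Lemma 4

(a) Let the $f_i$ be $\mu$-strongly convex. The map

$$X\mapsto\arg\min_{Y\in\mathcal X^n}\big\{F(Y)+\langle Y,\Lambda X\rangle/\eta\big\}$$

is continuous, so it has a fixed point $X_\eta$ by Brouwer's theorem. Strong convexity gives

$$F(X)-F(X_\eta)+\langle X-X_\eta,\Lambda X_\eta\rangle/\eta\ge\tfrac\mu2\|X-X_\eta\|^2.$$

By (2), replacing $\Lambda X_\eta$ with $\Lambda X$ does not decrease the left side. This gives (7) with $\mu_\eta=\min\{1,\mu/2\}$.

(b) The matrix $X_\eta$ in (7) is unique. To see this, evaluate the inequalities for two candidates at their midpoint and add them. The inner products cancel, and the remaining left side is nonpositive by convexity.

By (S1), both $X_\eta$ and the largest valid $\mu_\eta\in(0,1]$ are globally subanalytic functions of $\eta$. Fact (S2) gives the series for $X_\eta$. It also gives a lower bound $\eta^{\kappa_0}$ for the positive function $\mu_\eta$.

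It remains to identify the limit $X_0$. Let $\hat x$ solve (1). Taking $X=\mathbf 1\hat x^T$ in (7) gives $F(X_\eta)\le f^*$. Taking $X=(X_\eta+\mathbf 1\hat x^T)/2$ gives

$$\langle X_\eta,\Lambda X_\eta\rangle\le4\eta\big(F(X)-F(X_\eta)\big)=O(\eta).$$

By (2), all rows of $X_0$ equal one point $x^*$, and $f(x^*)\le f^*$. So $x^*$ is a solution. ∎
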